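\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumitem,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\F}{\mathrm F}
\allowdisplaybreaks

\title{Out-of-Distribution Benign Overfitting of Neural Networks:\\ When Only the Magnitude of the Shift Matters}
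\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An over-parameterized model can fit noisy labels and still predict well, because the noise is absorbed by many directions of small variance. For ridge regression, \citet{tang} found that a covariate shift in these minor directions matters only through its overall magnitude. We show that this phenomenon does not need linearity, and we determine where it ends. Let the minor part of the source be Gaussian and independent of the rest of the data, with any covariance $\Sigma$. Let $s=\tr(\Sigma^2)/\|\Sigma\|^2$, and let $n$ be the sample size. Consider a network of any depth and first-layer width $p$, trained by any rotation-equivariant algorithm, such as stochastic gradient descent from Gaussian initialization. We prove that on every target distribution, the minor part of a test point acts on the first layer as Gaussian noise determined by two scalars, up to an error $\mathcal O(\sqrt{pn/s})$. As a consequence, in-distribution benign overfitting transfers to Out-of-Distribution (OOD) targets. The condition $s\gg pn$ is sharp for $p\le n$. For learners of unrestricted width we characterize the largest possible effect of a shift, and find infinitely many phase transitions. The spectral moments $x^\top\Sigma^jx$, $j\le J$, of the minor part determine the risk of every rotation-invariant learner when $s\gg n^{1+1/J}$, and in general fail to do so when $s\ll n^{1+1/J}$.
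\end{abstract}

\section{Introduction}

Benign overfitting is best understood for data with a few \emph{major} directions, which carry the signal, and many \emph{minor} directions of small variance \citep{bartlett,tsigler}. An interpolating model stores the label noise in the minor directions. This does little harm, because the minor part of a fresh sample is almost orthogonal to the training data. Under covariate shift that explanation is no longer available as it stands: the minor part of a test point need not resemble anything seen in training.

\citet{tang} studied this situation for ridge regression and reached a striking conclusion. The source must have high effective rank in the minor directions, but the target need not. Their bound involves only the overall magnitude of the target in those directions. They left two questions open: to characterize the OOD risk from both sides, and to go beyond linear models.

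Their analysis rests on the closed form of the ridge estimator. A trained deep network has no closed form, and even its in-distribution behavior is known only in special cases. We therefore do not analyze training at all. We use one property that ridge regression shares with fully connected networks, which is that rotating the data rotates the learned model. We show that for Gaussian minor components this property alone determines how a shift in the minor directions affects the risk.

\paragraph{Our contributions.} Let $\Sigma$ be the source covariance in the minor directions and $s=\tr(\Sigma^2)/\|\Sigma\|^2$ its stable rank. For a test point $x$ with minor part $x_{-k}$, let $m_j(x)=x_{-k}^\top\Sigma^jx_{-k}$.
\begin{enumerate}[leftmargin=*]
\item We give a formula for the OOD risk of every rotation-equivariant network, on every target and for every bounded loss (Theorem~\ref{thm:gauss}). The minor part of the test point can be replaced by Gaussian noise in the first layer, with covariance linear in the two magnitudes $m_0$ and $m_1$. The error is $\mathcal O(\sqrt{pn/s})$ at width $p$. For Lipschitz networks, a measure of sensitivity replaces the width. We deduce that in-distribution benign overfitting implies OOD benign overfitting when the magnitudes are controlled (Corollary~\ref{cor:transfer}). The factor $\tr[\cU]/\tr[\cV]$ of \citet{tang} reappears there for nonlinear models.

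\item We find the limit of this principle and describe what lies past it. The two magnitudes stop determining the risk at $s\asymp n\min\{p,n\}$ (Proposition~\ref{prop:width}). For arbitrary rotation-invariant learners, we determine the largest difference in risk between two test points, up to constants and an explicit remainder (Theorem~\ref{thm:gap}). The moment $m_{J+1}$ becomes visible at $s\asymp n^{1+1/J}$. There is thus a phase transition at each of $n^2,n^{3/2},n^{4/3},\dots$ (Corollary~\ref{cor:phases}).
\end{enumerate}
All bounds are non-asymptotic, free of the ambient dimension, and free of logarithmic factors.

\subsection{Related work}

\paragraph{Over-parameterization.} The linear theory of \citet{bartlett} and \citet{tsigler} has been extended to other norms and distributions; see \citet{barzilai} for recent work. For trained networks, benign overfitting has been proved for particular architectures and data models \citep{frei22,frei23}. These results are in-distribution. Corollary~\ref{cor:transfer} takes a guarantee of this kind as its input.

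\paragraph{Out-of-Distribution generalization.} Besides \citet{tang}, over-parameterized linear regression under shift is studied by \citet{mallinar}, \citet{patil} and \citet{kim}. \citet{tripuraneni} and \citet{hao} treat random feature models, in which the first layer is not trained. The closest antecedent of our Gaussian formula is due to \citet{lejeune}. They use the asymptotic Gaussian form of ridge-regularized convex risk minimizers to relate the source and target risks of generalized linear models, in proportional dimension and for Gaussian targets. We know of no earlier formula that allows learned nonlinear features, an arbitrary anisotropic source spectrum and an arbitrary target.

\paragraph{Rotation invariance and Gram matrices.} Rotation invariance is a standard source of sample complexity lower bounds \citep{ng,warmuth,ghosh}. \citet{wadia} show that the predictions of a network with an isotropically initialized dense first layer depend on the inputs only through their Gram matrix. We start from this observation. Gram matrices of Gaussian data have been compared in total variation with Wigner matrices \citep{bubeck}, including in the anisotropic case \citep{brennan}. \citet{chetelat} found a countable sequence of transitions in the approximation of the isotropic Wishart density. Our transitions concern a different object, the joint law of the Gram matrix and one projection of the data, and they disappear in the isotropic case. \citet{ledoit} computed the related limiting overlaps between sample and population eigenvectors.

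Several of our tools are borrowed. The integration by parts weights are of the kind used in Malliavin calculus \citep{nualart}. Placing successive derivatives on different independent summands is a classical device for smoothing sums. \citet{brennan} also split the spectrum into parts of comparable Frobenius norm.

\section{Covariate shift setup for nonlinear models}

\subsection{Data with covariate shift}

We write $x=(x_k,x_{-k})\in\R^k\times\R^{d-k}$ for the major and minor parts of a covariate. The training data are $n\ge2$ independent samples from a source distribution $\cP_S$. We collect them in $X=(X_k,X_{-k})\in\R^{n\times d}$ and $Y=(y_1,\dots,y_n)^\top$.

\begin{assumption}\label{as:source}
Under $\cP_S$, the minor part $x_{-k}$ is independent of $(x_k,y)$ and has law $N(0,\Sigma)$, where $\Sigma=\Sigma_{S,-k}=\diag(\lambda_{k+1},\dots,\lambda_d)\neq0$ and $\lambda_{k+1}\ge\dots\ge\lambda_d\ge0$.
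\end{assumption}

The number $k\ge0$ and the law of $(x_k,y)$ are arbitrary. This covers noisy linear regression, multi-index models, and classification of clusters with flipped labels. The target distribution $\cP_T$ of $x$ is any probability measure on $\R^d$, and the conditional law of $y$ given $x$ does not change. Assumption~\ref{as:source} is in force throughout, except in Proposition~\ref{prop:signal}.

\subsection{Learning procedure and evaluation}

A \emph{learner} maps $(X,Y,x)$ to a possibly random prediction $\hat y(x)$. It is \emph{invariant} if, for every orthogonal $O\in\R^{d\times d}$, replacing $(X,x)$ by $(XO,O^\top x)$ leaves the law of the prediction unchanged.

A \emph{network of width $p$} is a learner that computes a possibly random pair $(W,\vartheta)$ from $(X,Y)$, with $W\in\R^{p\times d}$, and predicts
\[
\hat y(x)=F(\vartheta,Wx).
\]
Here $F$ is any measurable function, and $\vartheta$ holds the biases and all later layers. All spaces are standard Borel. The network is \emph{equivariant} if its output on $(XO,Y)$ has the law of $(WO,\vartheta)$, where $(W,\vartheta)$ is its output on $(X,Y)$. Every equivariant network is an invariant learner.

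Suppose $W$ is initialized with i.i.d.\ centered Gaussian entries, independently of the other parameters. Then gradient descent and stochastic gradient descent are equivariant, for any training loss, step sizes, momentum, weight decay and number of steps. The reason is that the gradient of the training loss in $W$ is a matrix depending on $(WX^\top,\vartheta,Y)$, multiplied by $X$. Ridge regression and Principal Component Regression are equivariant networks of width one. Coordinatewise methods such as Adam and the Lasso are not covered.

A \emph{loss} is a measurable function $\ell(\hat y,x_k)\in[0,1]$. Examples are the conditional probability of misclassification, its excess over the Bayes error, and the truncated excess squared error $\min\{1,|\hat y-f^\star(x_k)|^2\}$, where $f^\star$ is the regression function. We set
\[
\cR(x)=\E\,\ell(\hat y(x),x_k),\qquad \cR_S=\E_{x\sim\cP_S}\cR(x),\qquad \cR_T=\E_{x\sim\cP_T}\cR(x).
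\]
The first expectation is over the training data and the randomness of the learner.

\subsection{The structure of the minor directions}

We measure the dimension of the source, and the position of a test point relative to it, by
\[
s=\frac{\tr(\Sigma^2)}{\lambda_{k+1}^2},\qquad m_j(x)=x_{-k}^\top\Sigma^jx_{-k}\quad(j\ge0).
\]
In terms of the usual effective ranks $r_k=\tr(\Sigma)/\lambda_{k+1}$ and $R_k=\tr(\Sigma)^2/\tr(\Sigma^2)$, we have $s=r_k^2/R_k\le r_k\le R_k\le\operatorname{rank}\Sigma$. All four are comparable when the nonzero minor eigenvalues are comparable.

We call $m_0$ and $m_1$ the \emph{magnitudes} of $x$. Let $\Sigma_{T,-k}=\E_{\cP_T}[x_{-k}x_{-k}^\top]$ when it exists. In the notation $\cU=\Sigma\Sigma_{T,-k}$ and $\cV=\Sigma^2$ of \citet{tang}, the target mean of $m_1$ is $\tr[\cU]$ and its source mean is $\tr[\cV]$. The relative magnitudes are
\[
a_0(x)=m_0(x)/\tr(\Sigma),\qquad a_1(x)=m_1(x)/\tr[\cV].
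\]

\section{Over-parameterized networks}\label{sec:nets}

\subsection{Warm-up: ridge regression and isotropic sources}

Consider ridge regression with noise variance $v^2$, and let $\mathcal T=\Sigma_{S,k}^{-1/2}\Sigma_{T,k}\Sigma_{S,k}^{-1/2}$ compare the two major covariances. Under a condition number assumption and a sample size condition, Theorem~2 of \citet{tang} bounds the variance of the minimum-norm interpolant, with high probability, by a constant times
\begin{equation}\label{eq:tang}
v^2\Big(\frac{\tr[\mathcal T]}{n}+\frac n{R_k}\cdot\frac{\tr[\cU]}{\tr[\cV]}\Big).
\end{equation}
The minor part of the target enters only through the mean of $m_1$.

If $\Sigma$ is a multiple of the identity, a similar statement holds for every invariant learner by symmetry: $\cR(x)$ depends only on $x_k$ and $m_0(x)$. For general $\Sigma$ that symmetry is absent. The learner sees the vector $X_{-k}x_{-k}$, whose law $N(0,m_1I_n)$ is simple. But it also sees the Gram matrix $X_{-k}X_{-k}^\top$, which carries information about the eigenvectors of $\Sigma$ and is dependent on that vector. The difficulty is to bound what an arbitrary nonlinear function can extract from this dependence.

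\subsection{Out-of-Distribution risk}

When $s\ge 2n$, the matrix $X$ has rank $n<d$ almost surely. We split the first layer into its part in the span of the data and the rest:
\[
W=AX+W^\perp,\qquad A=WX^\top(XX^\top)^{-1},\qquad \Omega=\frac{W^\perp (W^\perp)^\top}{d-n}.
\]
For gradient methods, $W^\perp$ is what remains of the initialization. Let $x^\circ=(x_k,0)$. For $t_0,t_1\ge0$ define the \emph{Gaussian risk}
\[
\cG(x_k,t_0,t_1)=\E\,\ell\big(F(\vartheta,Wx^\circ+\zeta),x_k\big),\qquad \zeta\mid X,Y,W,\vartheta\ \sim\ N\big(0,\ t_0\Omega+t_1AA^\top\big).
\]
The function $\cG$ depends on the source, the network and the loss. It does not depend on the target.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $C$ such that the following holds whenever $s\ge Cn$, for every equivariant network of width $p$ and every loss.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every target distribution,
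\[
\Big|\sqrt{\cR_T}-\sqrt{\E_{x\sim\cP_T}\,\cG\big(x_k,m_0(x),m_1(x)\big)}\Big|\le C\sqrt{\frac{pn}{s}}.
\]
\item Fix $x$. Suppose that $w\mapsto\ell(F(\vartheta,w),x_k)$ is $L_\vartheta$-Lipschitz, and that
$L_\vartheta^2\big(m_0(x)\tr\Omega+m_1(x)\|A\|_\F^2\big)\le\nu$ with probability at least $1-\delta$. Then, whatever the width,
\[
\big|\cR(x)-\cG\big(x_k,m_0(x),m_1(x)\big)\big|\le C\sqrt{\frac{\nu n}{s}}+\delta.
\]
\end{enumerate}
\end{theorem}

We point out two features of the theorem.
\begin{enumerate}[leftmargin=*]
\item \textbf{The Gaussian noise does not come from the target.} The target may be a single point, with $x_{-k}$ on one eigenvector of $\Sigma$. The randomness is supplied by the training sample. Part (a) needs no regularity of $F$ and no stability of training.

\item \textbf{The bound is two-sided and preserves fast rates.} Part (a) gives
\[
\tfrac12\,\E_{\cP_T}\cG-C^2pn/s\ \le\ \cR_T\ \le\ 2\,\E_{\cP_T}\cG+2C^2pn/s .
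\]
The additive term is $\mathcal O(p/n)$ when $s\asymp n^2$. For the minimum-norm interpolant, $\Omega=0$ and $A=Y^\top(XX^\top)^{-1}$. The label noise then contributes $v^2\tr[\cU]\tr\big((XX^\top)^{-2}\big)$ to the average variance of $\zeta$, which is the quantity behind the second term of \eqref{eq:tang}.
\end{enumerate}

\subsection{Out-of-Distribution benign overfitting}

The next result turns an in-distribution guarantee into an OOD guarantee. Since $F$ is arbitrary, some overlap in the major directions is needed. None is needed in the minor directions, so $\cP_T$ may be singular to $\cP_S$.

\begin{corollary}\label{cor:transfer}
There is an absolute constant $C$ such that the following holds whenever $s\ge Cn$, for every equivariant network of width $p$. Suppose the target law of $x_k$ has density at most $\kappa$ with respect to its source law.
\begin{enumerate}[label=(\alph*),leftmargin=*]
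\item Let $0<b\le1\le K$. If $a_0(x),a_1(x)\in[b,K]$ with $\cP_T$-probability at least $1-\delta$, then for every loss
\[
\cR_T\le C\Big(\frac{2K}{b}\Big)^{p/2}\Big[\kappa\Big(\cR_S+\frac{pn}s\Big)\Big]^{1/(2K-1)}+\delta .
\]
\item Let $\ell$ be the truncated excess squared error, and let $F(\vartheta,\cdot)$ be $L_\vartheta$-Lipschitz. Suppose that with probability at least $1-\delta$, both $L_\vartheta^2\tr(\Sigma)\tr(\Omega)\le\nu_0$ and $L_\vartheta^2\tr[\cV]\|A\|_\F^2\le\nu_1$. Then, whatever the width,
\[
\cR_T\le C\Big[\kappa(\cR_S+\nu_0+\nu_1+\delta)+\nu_0\frac{\tr(\Sigma_{T,-k})}{\tr(\Sigma_{S,-k})}+\nu_1\frac{\tr[\cU]}{\tr[\cV]}\Big].
\]
\end{enumerate}
\end{corollary}

Suppose that $s/n\to\infty$ and that a network with bounded first-layer width overfits benignly in distribution. By part (a), it overfits benignly on every target with bounded $\kappa$ whose magnitudes are comparable to those of the source. This holds at any depth and for any widths of the later layers. Part (b) is a nonlinear counterpart of \eqref{eq:tang}, in which $\nu_1$ plays the role of $v^2n/R_k$.

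\begin{remark}[Sub-Gaussianity is not enough]
Let $k=0$ and $X=Z\Sigma^{1/2}$, where $Z$ has independent random signs and the $\lambda_i$ are linearly independent over $\mathbb Q$. Then $XX^\top$ determines each column $Z_i$ up to sign, so $W=\pm Z_i^\top X$ defines an equivariant network of width one. It has $|Wx|=n\sqrt{m_1(x)}$ when $x$ is the $i$-th eigenvector, and $\E|Wx|^2=nm_1(x)$ when $x$ is orthogonal to it. So Theorem~\ref{thm:gauss} fails for this sub-Gaussian source, however large $s$ is.
\end{remark}

\section{Structured shift in minor directions}\label{sec:structure}

We now ask when a learner can react to the direction of a shift at fixed magnitudes. For two test points $x,x'$ we write $m_j=m_j(x)$ and $m_j'=m_j(x')$.

\subsection{The threshold for a given width}

By Theorem~\ref{thm:gauss}, two points that share $(x_k,m_0,m_1)$ have risks within $\mathcal O(\sqrt{pn/s})$ of each other. The condition $s\gg pn$ cannot be weakened.

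\begin{proposition}\label{prop:width}
Let $2\le p\le n\le s$, and suppose that $x_k$ is a function of $y$ under $\cP_S$. Let $x,x'$ share $(x_k,m_0,m_1)$, with $|m_2-m_2'|\ge\gamma\lambda_{k+1}m_1>0$. Then some equivariant network of width $p$ and some loss satisfy
\[
|\cR(x)-\cR(x')|\ge1-\frac{288\,s}{\gamma^2pn}.
\]
\end{proposition}

An example of such a source is the noisy linear model $y=x_k+\epsilon$ with $k=1$, $x_k=\pm1$ and $|\epsilon|<1$. Such pairs exist with constant $\gamma$ as soon as $\Sigma$ has three eigenvalues at mutual distance of order $\lambda_{k+1}$; see the proof of Corollary~\ref{cor:phases}.

\subsection{A hierarchy of phase transitions}

We next remove the restriction on the width. A learner can read off $\|x\|$, so we compare points with $x_k=x_k'$ and $m_0=m_0'$. Define
\[
\Gap(x,x')=\sup|\cR(x)-\cR(x')|,
\]
where the supremum is over invariant learners, losses, and source laws of $(x_k,y)$. For $J\ge1$ let
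\[
\Delta_J(x,x')=\sqrt n\sum_{j=1}^J\Big(\frac n{\tr[\cV]}\Big)^{(j-1)/2}\frac{|m_j-m_j'|}{m_1+m_1'},\qquad \tau_J=\sqrt n\Big(\frac ns\Big)^{J/2}.
\]

\begin{theorem}\label{thm:gap}
For each $J\ge1$ there are constants $c,C>0$, depending only on $J$, such that the following holds whenever $s\ge Cn$. Let $x_k=x_k'$, $m_0=m_0'$ and $m_1+m_1'>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have
\[
c\min\{1,\Delta_J\}-\tau_J\ \le\ \Gap(x,x')\ \le\ C(\Delta_J+\tau_J).
\]
\item Fix any source law of $(x_k,y)$ with $k\le\sqrt n$. Suppose that with probability at least $1-\delta$, we have $x_k=X_k^\top\alpha$ for some $\alpha$ with $\|\alpha\|^2\le(m_1+m_1')/(\sqrt n\tr[\cV])$. Then for this source, some invariant learner and some loss satisfy
\[
|\cR(x)-\cR(x')|\ge1-C/\Delta_J-2\delta .
\]
\end{enumerate}
\end{theorem}

If $s\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, the remainder $\tau_J$ can be made smaller than any power of $n$ by the choice of $J$. Part (b) shows that the lower bound does not depend on a specially chosen source. Its condition on $\alpha$ is trivial for $x_k=0$. It is also mild for typical Gaussian major parts, for which $\|\alpha\|^2$ is of order $k/n$.

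\begin{corollary}\label{cor:phases}
For each $J\ge1$ there is a constant $C$, depending only on $J$, such that the following holds whenever $s\ge Cn$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $(x_k,m_0,\dots,m_J)$ has the same law under two targets $T$ and $T'$, then $|\cR_T-\cR_{T'}|\le C\tau_J$ for every invariant learner and every loss.
\item Suppose that $k\le\sqrt n$ and that $\Sigma$ has $J+2$ eigenvalues at mutual distance at least $\gamma\lambda_{k+1}$. Then there are two targets as in (a), an invariant learner and a loss with $|\cR_T-\cR_{T'}|\ge1-C/(\gamma^{J+1}\tau_J)$.
\end{enumerate}
\end{corollary}

Since $\tau_J=(n^{1+1/J}/s)^{J/2}$, the two parts meet at $s\asymp n^{1+1/J}$. For a spectrum that fills an interval $[\lambda_{k+1}/2,\lambda_{k+1}]$, we obtain the following picture.
\begin{center}
\begin{tabular}{c|c}
Stable rank of the source & What an invariant learner can see of $x_{-k}$\\\hline
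$s\gg n^2$ & $m_0,m_1$\\
$n^{3/2}\ll s\ll n^2$ & $m_0,m_1,m_2$\\
$n^{1+1/J}\ll s\ll n^{1+1/(J-1)}$ & $m_0,\dots,m_J$
\end{tabular}
\end{center}

\begin{remark}[A rank-one target]
Choose a unit vector $w$ with $w^\top\Sigma w=\tr(\Sigma^2)/\tr(\Sigma)$. Let $\cP_T$ be the law of $(x_k,\|x_{-k}\|w)$ for $x\sim\cP_S$, so that all the minor variance is moved onto one line. Under this coupling $\Delta_1=\sqrt n|a_1-a_0|/(a_1+a_0)$. Under $\cP_S$, both $a_0$ and $a_1$ have mean one and variance at most $2/s$, so $\E\Delta_1=\mathcal O(\sqrt{n/s})$. Theorem~\ref{thm:gap} gives $|\cR_T-\cR_S|=\mathcal O(n/\sqrt s)$ for every invariant learner.
\end{remark}

In the regime $s\gg n^2$ we can also let the signal enter the minor directions. This covers the linear model $y=x^\top\beta^\star+\epsilon$ with Gaussian covariates and arbitrary $\beta^\star$, by taking $B=\beta^\star_{-k}$ below.

\begin{proposition}\label{prop:signal}
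In Assumption~\ref{as:source}, replace independence by conditional independence given $B^\top x_{-k}$, where $B$ is a fixed matrix with at most $n$ columns. Let $x,x'$ share $(x_k,m_0,m_1,B^\top\Sigma x_{-k})$. For every invariant learner, the laws of $\hat y(x)$ and $\hat y(x')$ are within $Cn/\sqrt s$ in total variation, where $C$ is an absolute constant.
\end{proposition}

\section{Conclusion and discussion}

For Gaussian minor components, the insensitivity of ridge regression to the structure of a shift is shared by all equivariant networks. It lasts as long as $s\gg n\min\{p,n\}$. Below $n^2$, the structure becomes visible to general invariant learners one spectral moment at a time.

Our results have several limits. They concern bounded losses averaged over the training sample, and they transfer in-distribution guarantees without proving new ones. They require a large stable rank $s$, which for some spectra is much smaller than $r_k$. They therefore do not contain the sub-Gaussian ridge bounds of \citet{tang}. The learners in our lower bounds are built for the purpose, and we do not know whether gradient descent finds them. Two further questions are the threshold for $m_{J+1}$ when $J\ge2$ and $p\ll n$, and the extension to non-Gaussian sources with smooth densities.

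\appendix

\section{The Gram matrix and one projection}

Write $\lambda=\lambda_{k+1}$ and $\rho=\sqrt{n/\tr(\Sigma^2)}$, so that $\rho\lambda=\sqrt{n/s}$. Let $X_{-k}=Z\Sigma^{1/2}$, where $Z$ has i.i.d.\ standard Gaussian entries. For a test point $x$ put
\[
u=\Sigma^{1/2}x_{-k},\qquad G=X_{-k}X_{-k}^\top=Z\Sigma Z^\top,\qquad h=X_{-k}x_{-k}=Zu .
\]
Then $u^\top\Sigma^ju=m_{j+1}$. Zero eigenvalues do not enter $(G,h)$, so in statements about this pair we take $\Sigma$ invertible. The norms $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For a random matrix $M$, we write $\|M\|_{L^q}=(\E\|M\|^q)^{1/q}$. Constants $c,C$ may change from line to line. We freely use the Efron--Stein inequality and the Gaussian Poincar\'e and logarithmic Sobolev inequalities \citep{blm}.

\subsection{Concentration inequalities}

\begin{lemma}\label{lem:conc}
\textup{(i)} For every square matrix $M$ and $t\ge0$, with probability at least $1-2e^{-t}$,
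\[
\|ZMZ^\top-\tr(M)I_n\|\le C\big(\sqrt{n+t}\,\|M\|_\F+(n+t)\|M\|\big).
\]
\textup{(ii)} If $Q\succeq0$ and $\tr Q\ge10n\|Q\|>0$, then $\|(ZQZ^\top)^{-1}\|_{L^4}\le C/\tr Q$.
\end{lemma}

\begin{proof}
(i) For unit vectors $a,b$, the variable $a^\top ZMZ^\top b$ is a Gaussian quadratic form with matrix $ab^\top\otimes M$. Apply the Hanson--Wright inequality \citep[Theorem 6.2.1]{vershynin} and a union bound over $a,b$ in a $1/4$-net of the sphere of size $9^n$.

(ii) We may take $Q$ diagonal. The diagonal of $10nQ/\tr Q$ has entries in $[0,1]$ that sum to $10n$. It is therefore a convex combination of indicators of sets of size $10n$. The function $H\mapsto\|H^{-1}\|^4$ is convex on positive definite matrices. So it suffices to show $\|(Z_0Z_0^\top)^{-1}\|_{L^4}\le C/n$ for a standard Gaussian $Z_0\in\R^{n\times10n}$. This follows from Proposition A.3 of \citet{hmt}, which for these dimensions gives $\mathbb P(\|Z_0^\dagger\|>t/\sqrt n)\le t^{-9n}$ for $t\ge1$.
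\end{proof}

\subsection{Conditional second moments}

The next lemma says that no function of the Gram matrix can align with a fixed projection of the data.

\begin{lemma}\label{lem:align}
Let $s\ge Cn$. For every vector $v$ and every measurable matrix function $A(G)$ with $\|A(G)\|_\F\le1$,
\[
\E\|A(G)Zv\|^2\le3\|v\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal E=\{\|G\|\le\tr\Sigma+\lambda s/4\}$. Lemma~\ref{lem:conc}(i) gives $\mathbb P(\mathcal E^c)\le2e^{-cs}$. By Cauchy--Schwarz, $\E[\|Zv\|^2\mathbf 1_{\mathcal E^c}]\le\|v\|^2$. So it suffices to prove that on $\mathcal E$,
\begin{equation}\label{eq:cond}
\E[Zvv^\top Z^\top\mid G]\preceq2\|v\|^2I_n .
\end{equation}

\emph{Step 1: reduction to one singular vector.} Choose measurably $G=O\diag(\gamma_a)O^\top$, and write $X_{-k}=O\diag(\sqrt{\gamma_a})(q_1,\dots,q_n)^\top$ with orthonormal $q_a$. Lebesgue measure on matrices is invariant under right rotations. Hence, given $G$, the frame $(q_a)$ has density proportional to $\exp(-\frac12\sum_a\gamma_aq_a^\top\Sigma^{-1}q_a)$ with respect to the uniform law on frames. This law is invariant under changing the sign of any $q_a$. In the basis $O$, the left side of \eqref{eq:cond} is therefore diagonal, with entries $\E[(w_a^\top\Sigma^{-1/2}v)^2\mid G]$, where $w_a=\sqrt{\gamma_a}q_a$. It remains to show that $\E[w_aw_a^\top\mid G]\preceq2\Sigma$.

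Condition also on $q_b$ for $b\ne a$, and let $E$ be the orthogonal complement of these vectors. Then $w_a$ has density proportional to $\exp(-\frac12w^\top\Sigma^{-1}w)$ on the sphere of radius $\sqrt{\gamma_a}$ in $E$. This is the law $N(0,\Sigma')$ conditioned on $\|w\|^2=\gamma_a$, where $\Sigma'=\Sigma^{1/2}\Pi\Sigma^{1/2}$ and $\Pi$ is the orthogonal projection onto $\Sigma^{-1/2}E$. We have $\Sigma'\preceq\Sigma$, and the difference has rank $n-1$. By interlacing, the nonzero eigenvalues $\mu_i$ of $\Sigma'$ satisfy
\[
\mu_i\le\lambda,\qquad\sum_i\mu_i\ge\tr\Sigma-n\lambda,\qquad\sum_i\mu_i^2\ge(s-n)\lambda^2 .
\]
Let $Q=\sum_i\mu_ig_i^2$ with independent standard Gaussians $g_i$. By sign symmetry in the eigenbasis of $\Sigma'$, it suffices to show that $\E[g_i^2\mid Q=\gamma]\le2$ for $0<\gamma\le\tr\Sigma+\lambda s/4$.

\emph{Step 2: the scalar bound.} Let $f$ be the density of $Q$. The function $e^{t/(4\lambda)}f(t)$ is proportional to the density of $\sum_i\tilde\mu_ig_i^2$, where
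\[
\tilde\mu_i=\frac{\mu_i}{1-\mu_i/(2\lambda)}\in\Big[\mu_i+\frac{\mu_i^2}{2\lambda},\,2\mu_i\Big].
\]
A sum of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal \citep{yamazato}. The mode of a unimodal law is within $\sqrt3$ standard deviations of its mean \citep{jr}. Here the mode is therefore at least
\[
\tr\Sigma-n\lambda+\frac{(s-n)\lambda}2-\sqrt{24s}\,\lambda\ \ge\ \tr\Sigma+\frac{\lambda s}4 .
\]
So $e^{t/(4\lambda)}f(t)$ is nondecreasing up to $\gamma$, that is, $f(\gamma-t)\le e^{t/(4\lambda)}f(\gamma)$ for $t\ge0$. Size-biasing a $\chi_1^2$ variable gives a $\chi^2_3$ variable. Hence
\[
\E[g_i^2\mid Q=\gamma]=\frac{\E f(\gamma-\mu_i\chi_2^2)}{f(\gamma)}\le\E e^{\mu_i\chi_2^2/(4\lambda)}=\frac1{1-\mu_i/(2\lambda)}\le2 .\qedhere
\]
\end{proof}

\subsection{Block decomposition and integration by parts}

A \emph{test function} is a smooth function whose derivatives of all orders, including order zero, grow at most polynomially. Let $\cD=2\partial_G$ be twice the symmetric gradient in $G$, so that $\cD_{ab}G_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. We treat $\cD$ as a symmetric matrix of operators. Thus for a vector function $\Phi$ we write $(\cD\Phi)_a=\sum_b\cD_{ab}\Phi_b$, and similarly for matrix functions. For a scalar test function $\psi(G,h)$ and a vector $v$, the chain rule gives
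\begin{equation}\label{eq:chain}
(\nabla_Z\psi)v=(u^\top v)\nabla_h\psi+(\cD\psi)Z\Sigma v .
\end{equation}
Gaussian integration by parts then gives, for every $\R^n$-valued test function $\Phi(G,h)$,
\begin{equation}\label{eq:rec}
\E[\Phi^\top Zv]=(u^\top v)\,\E[\dv_h\Phi]+\E[(\cD\Phi)^\top Z\Sigma v].
\end{equation}

Deal the coordinates cyclically into $L$ \emph{blocks} $I_1,\dots,I_L$, in decreasing order of eigenvalue. The sums $\sum_{i\in I_l}\lambda_i^2$ differ by at most $\lambda^2$, so each is at least $\tr(\Sigma^2)/L-\lambda^2$. Let $Z_l$ consist of the columns of $Z$ in block $l$. The next lemma shows that any one block can absorb a derivative in $G$.

\begin{lemma}\label{lem:weights}
Let $s\ge20Ln$, and let $U$ be a fixed matrix with at most $n+1$ columns. There are symmetric random matrices $S_l=S_l(Z_l)$, $1\le l\le L$, such that for every test function $\psi(G,ZU)$,
\begin{equation}\label{eq:weight}
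\E[\cD\psi\mid Z_{l'},\,l'\ne l]=\E[\psi S_l\mid Z_{l'},\,l'\ne l].
\end{equation}
Moreover $\|S_l\|_{L^2}\le C\sqrt L\rho$, and $\|\tr(S_lB)\|_{L^2}\le C\sqrt{Ln}\,\rho\|B\|$ for every fixed matrix $B$.
\end{lemma}

\begin{proof}
Fix the other blocks, and let $Z,\Sigma,U$ denote the restrictions to block $l$. The numbers $\lambda$ and $\rho$ keep their meaning. Let $\Pi$ project onto the orthogonal complement of the columns of $U$, and put
\[
M=\Sigma\Pi,\qquad \tilde Z=ZM,\qquad H=\tilde Z\tilde Z^\top,\qquad H_0=ZMZ^\top-\tr(M)I_n .
\]
Then $\|M\|\le\lambda$ and $\|M\|_\F^2\ge(s/L-n-2)\lambda^2\ge s\lambda^2/(2L)\ge10n\lambda^2$. By Lemma~\ref{lem:conc} and Cauchy--Schwarz, the variable $\beta=\|H^{-1}\|\big(\|H_0\|+(n+1)\lambda\big)$ satisfies
\[
\|\beta\|_{L^2}\le C\sqrt n/\|M\|_\F\le C\sqrt L\rho .
\]

\emph{The identity.} For $E\in\R^{n\times n}$ and $\epsilon>0$, let $R=(H+\epsilon I_n)^{-1}$ and consider the vector field $V(Z)=ERZM$. Since $VU=0$, it does not move $ZU$. It moves $G$ at the rate $ERH+HRE^\top$. Thus $\langle\nabla_Z\psi,V\rangle=\tr\big((\cD\psi)ERH\big)$. With $Q=MM^\top$ we have $\partial R/\partial Z_{ai}=-R(e_ae_i^\top QZ^\top+ZQe_ie_a^\top)R$, and so
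\[
\dv V=\tr(ER)\tr(M)-\tr(ER)\tr(M\tilde Z^\top R\tilde Z)-\tr(ER\tilde ZM^\top\tilde Z^\top R).
\]
Hence $\langle Z,V\rangle-\dv V=\tr(ES^\epsilon)$, where
\[
S^\epsilon=R\big(H_0+\tr(M\tilde Z^\top R\tilde Z)I_n\big)+R\tilde ZM^\top\tilde Z^\top R .
\]
Gaussian integration by parts gives $\E\tr\big((\cD\psi)ERH\big)=\E[\psi\tr(ES^\epsilon)]$. Since $\|R^{1/2}\tilde Z\|\le1$, we have $\|S^\epsilon\|\le\beta$. Also $\|RH\|\le1$. Letting $\epsilon\to0$ by dominated convergence, and using that $E$ is arbitrary, we get $\E\cD\psi=\E[\psi S^0]$. The left side is symmetric, so we may take $S_l$ to be the symmetric part of $S^0$.

\emph{The trace bound.} The choice $\psi=1$ shows that $\E S^0=0$. Let $P=\tilde Z^\top H^{-1}\tilde Z$, the projection onto the row space of $\tilde Z$. Resample one row of $Z$, and mark the new quantities with primes. We split $S^0-S^{0\prime}$ into three parts.
\begin{itemize}[leftmargin=*]
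\item The matrix $H^{-1}(H_0+\tr(MP)I_n)-H'^{-1}(H_0'+\tr(MP)I_n)$ has norm at most $\beta+\beta'$. It has rank at most $4$, because $H^{-1}-H'^{-1}$ and $H_0-H_0'$ have rank at most $2$.
\item The matrix $\tr(M(P-P'))H'^{-1}$ has nuclear norm at most $2\lambda n\|H'^{-1}\|\le2\beta'$, because $P-P'$ is a difference of two rank-one projections.
\item The matrix $H^{-1}\tilde ZM^\top\tilde Z^\top H^{-1}$ has nuclear norm at most $n\lambda\|H^{-1}\|\le\beta$, and likewise for its primed version.
\end{itemize}
So $\|S_l-S_l'\|_*\le7(\beta+\beta')$. The Efron--Stein inequality over the $n$ rows gives $\Var\tr(S_lB)\le Cn\|B\|^2\E\beta^2$.
\end{proof}

\subsection{Gaussian comparison}

Let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We recall that $\mathsf H^2\le\min\{\mathrm{KL},2\TV\}$, and that $|\sqrt{\E_P\varphi}-\sqrt{\E_Q\varphi}|\le\mathsf H(P,Q)$ for $0\le\varphi\le1$. By Minkowski's inequality, conditional bounds on such differences of square roots can be averaged in $L^2$. For $a\ge0$,
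\begin{equation}\label{eq:hell}
\mathsf H^2\big(N(0,a^2I_p),N(0,I_p)\big)=2-2\Big(1-\frac{(a-1)^2}{1+a^2}\Big)^{p/2}\le2p(a-1)^2 .
\end{equation}

\begin{lemma}\label{lem:compare}
Let $s\ge Cn$ and $\|u\|=1$. Let $A=A(G)\in\R^{p\times n}$ and $\varphi(G,\cdot)\in[0,1]$ be measurable, and let $g\sim N(0,I_n)$ be independent of $G$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $\big|\sqrt{\E\varphi(G,Ah)}-\sqrt{\E\varphi(G,Ag)}\big|\le C\sqrt{pn/s}$.
\item If $\varphi(G,\cdot)$ is $L(G)$-Lipschitz and $L(G)^2\|A\|_\F^2\le\nu$, then $|\E\varphi(G,Ah)-\E\varphi(G,Ag)|\le C\sqrt{\nu n/s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:weights} with two blocks and $U=u$. Split $u=u^{(1)}+u^{(2)}$ along the blocks, and put
\[
\eta=S_2Z\Sigma u^{(1)}+S_1Z\Sigma u^{(2)} .
\]
Take $v=u$ in \eqref{eq:chain} and use $\E[(\nabla_Z\psi)u]=\E[\psi h]$. Applying \eqref{eq:weight} to each of the two resulting terms gives
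\begin{equation}\label{eq:score}
\E[\nabla_h\psi]=\E[\psi\,(h-\eta)].
\end{equation}
Take $\psi=\psi_1(G)\psi_2(h)$, with $\psi_2$ in a countable dense family. It follows that for almost every $G$, identity \eqref{eq:score} holds conditionally on $G$ for all smooth compactly supported $\psi_2$. By truncation it holds for all bounded $C^1$ functions with bounded gradient.

Let $A_0(G)$ satisfy $\|A_0\|_\F\le1$. Given $Z_2$, the matrix $A_0(G)S_2$ is a function of the Gram matrix of block $1$, with Frobenius norm at most $\|S_2\|$. Block $1$ has stable rank at least $s/2-1$. Lemma~\ref{lem:align} for this block gives $\E\|A_0S_2Z\Sigma u^{(1)}\|^2\le3\lambda^2\E\|S_2\|^2$. The other term is symmetric, so
\begin{equation}\label{eq:eta}
\E\|A_0(G)\eta\|^2\le C\lambda^2\rho^2=Cn/s .
\end{equation}

(a) By absorbing a linear map into $\varphi$, we may assume that $A$ has $\min\{p,n\}$ orthonormal rows. Given $G$, identity \eqref{eq:score} says that $Ah$ has score $\E[A\eta\mid G,Ah]$ relative to the standard Gaussian. By the logarithmic Sobolev inequality, its conditional relative entropy with respect to the standard Gaussian is at most $\frac12\E[\|A\eta\|^2\mid G]$. By \eqref{eq:eta}, the relative entropy of $(G,Ah)$ with respect to $(G,Ag)$ is at most $Cpn/s$.

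(b) Fix $G$. Let $\psi(h)=\varphi(G,Ah)$, and let $P_t$ be the Ornstein--Uhlenbeck semigroup. For $t>0$, identity \eqref{eq:score} applied to the coordinates of $\nabla P_t\psi$ gives
\[
\frac d{dt}\E[P_t\psi(h)\mid G]=\E[\dv\nabla P_t\psi(h)-h^\top\nabla P_t\psi(h)\mid G]=-\E[\eta^\top\nabla P_t\psi(h)\mid G].
\]
We have $|\eta^\top\nabla P_t\psi|\le e^{-t}L(G)\|A\eta\|$. Integrate over $t\in(0,\infty)$, average over $G$, and apply \eqref{eq:eta}.
\end{proof}

\section{Over-parameterized networks}

\subsection{Proof of Theorem~\ref{thm:gauss}}

By Minkowski's inequality it suffices to treat a fixed $x$. The case $m_0=0$ is trivial. Let $N=d-n\ge s/2$, let $P^\perp$ project onto $\ker X$, and write $\mathsf M=(A,\Omega,\vartheta)$.

\paragraph{Step 1: consequences of equivariance.} The triple $\mathsf M$ is unchanged when $(X,W)$ is replaced by $(XO,WO)$. Two data matrices with the same Gram matrix differ by a rotation. So the conditional law of $\mathsf M$ given the data depends only on $XX^\top=X_kX_k^\top+G$ and $Y$. We may therefore realize $\mathsf M$ as a function of $(G,X_k,Y,\omega)$, with an independent seed $\omega$.

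Next take $O$ uniformly at random among the orthogonal matrices with $XO=X$. Given the data, $(\mathsf M,W^\perp O)$ has the same law as $(\mathsf M,W^\perp)$. Hence, given $(X,Y,\mathsf M)$, for any fixed vector $v$,
\begin{equation}\label{eq:perp}
W^\perp v\ \overset{d}{=}\ \|P^\perp v\|\,B_\Omega\theta .
\end{equation}
Here $\theta$ consists of the first $\min\{p,N\}$ coordinates of an independent uniform point on the sphere of radius $\sqrt N$ in $\R^N$, and $B_\Omega$ is a function of $\Omega$ with $B_\Omega B_\Omega^\top=\Omega$.

We realize the noise as $\zeta=\sqrt{m_1}Ag+\sqrt{m_0/N}\,W^\perp g'$, with independent standard Gaussian vectors $g,g'$. Jointly with $\mathsf M$, we obtain
\begin{align*}
Wx&\overset d=AX_kx_k+Ah+\varrho\,B_\Omega\theta,&\varrho&=\|P^\perp x\|,\\
Wx^\circ+\zeta&\overset d=AX_kx_k+\sqrt{m_1}Ag+\tilde\varrho\,B_\Omega\theta,&\tilde\varrho&=\|P^\perp(x^\circ+\sqrt{m_0/N}\,g')\|.
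\end{align*}

\paragraph{Step 2: the two radii.} Let $w_0=P^\perp x^\circ$ and $\varrho_*=(\|w_0\|^2+m_0)^{1/2}$. Since $\|w_0\|^2=\|x_k\|^2-x_k^\top X_k^\top(XX^\top)^{-1}X_kx_k$, the radius $\varrho_*$ is a function of $(G,X_k)$. We claim that
\begin{equation}\label{eq:radii}
\E(\varrho-\varrho_*)^2+\E(\tilde\varrho-\varrho_*)^2\le Cm_0n/s .
\end{equation}
We use the following inequality, valid whenever $w_2\perp w_0$:
\[
\big|\|w_0+w_1+w_2\|-\varrho_*\big|\le\|w_1\|+\big|\|w_2\|-\sqrt{m_0}\big|.
\]
Write $x_{-k}=z_1+z_2$, where $z_1$ is the projection onto the row space of $X_{-k}$. The vector $w_2=(0,z_2)$ lies in $\ker X$ and is orthogonal to $x^\circ$, hence to $w_0$. With $w_1=P^\perp(0,z_1)$ we get $|\varrho-\varrho_*|\le2\|z_1\|$. By Lemma~\ref{lem:conc}(ii),
\[
\E\|z_1\|^2=\E[h^\top G^{-1}h]\le Cnm_1/\tr\Sigma\le Cm_0n/s .
\]
For $\tilde\varrho$, split $w=\sqrt{m_0/N}P^\perp g'$ into its component $w_1$ along $w_0$ and the rest $w_2$. Then $\E\|w_1\|^2\le m_0/N$ and $\E(\|w\|-\sqrt{m_0})^2\le2m_0/N$. This proves \eqref{eq:radii}.

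\paragraph{Step 3: three replacements.} We pass from the first representation in Step 1 to the second by replacing $\varrho$ by $\varrho_*$, then $h$ by $\sqrt{m_1}g$, and then $\varrho_*$ by $\tilde\varrho$. In the middle replacement we condition on $(X_k,Y,\omega,\theta)$, which is independent of $Z$. The loss then has the form $\varphi(G,A(G)h)$, so Lemma~\ref{lem:compare} applies to $u/\|u\|$ and $\sqrt{m_1}A$. If $m_1=0$, this replacement changes nothing.

For part (a) we may assume that $pn/s$ is small, so that $p\le N/4$. The middle replacement changes the square root of the risk by at most $C\sqrt{pn/s}$. By \citet{df}, the law of $\theta$ is within total variation $2(p+3)/(N-p-3)$ of $N(0,I_p)$. Together with \eqref{eq:hell}, this shows that for fixed radii the laws of $\varrho\theta$ and $\varrho_*\theta$ are at Hellinger distance at most
\[
C\sqrt{p/N}+\sqrt{2p}\,|\varrho-\varrho_*|/\sqrt{m_0}.
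\]
By \eqref{eq:radii}, the $L^2$ norm of this bound is at most $C\sqrt{pn/s}$. The same argument applies to $\tilde\varrho$, and (a) follows.

For part (b), multiply the loss by the indicator of the event in the statement, which is a function of $\mathsf M$. This changes the difference of the two risks by at most $\delta$, and lets us assume that the bound by $\nu$ always holds. By Lemma~\ref{lem:compare}(b), the middle replacement costs at most $C\sqrt{\nu n/s}$. The first replacement costs at most
\[
\E\big[L_\vartheta\sqrt{\tr\Omega}\,|\varrho-\varrho_*|\big]\le\sqrt{\nu/m_0}\;\E|\varrho-\varrho_*|\le C\sqrt{\nu n/s},
\]
and so does the third. \qed

\subsection{Proof of Corollary~\ref{cor:transfer}}

(a) Let $Q_0,Q_1$ be Gaussian laws on $\R^p$ with the same mean, whose covariances satisfy $bC_0\preceq C_1\preceq KC_0$. Choose coordinates $w$ on their common support in which $Q_0$ is standard. Then $dQ_1/dQ_0\le b^{-p/2}\exp\big((1-1/K)\|w\|^2/2\big)$. H\"older's inequality with exponent $2K-1$ gives, for $0\le\varphi\le1$,
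\[
\E_{Q_1}\varphi\le(2K/b)^{p/2}(\E_{Q_0}\varphi)^{1/(2K-1)} .
\]
Let $\bar\cG(x_k)=\cG(x_k,\tr\Sigma,\tr[\cV])$. Apply the last display conditionally on the trained network, and then use Jensen's inequality and Theorem~\ref{thm:gauss}(a) for point masses. This gives
\[
\cR_T\le2(2K/b)^{p/2}\big(\kappa\,\E_{\cP_S}\bar\cG\big)^{1/(2K-1)}+Cpn/s+\delta .
\]
Theorem~\ref{thm:gauss}(a) and \eqref{eq:hell}, applied to each of the two components of $\zeta$, also give
\[
\sqrt{\bar\cG(x_k)}\le\sqrt{\cR(x)}+C\sqrt{pn/s}+\sqrt{2p}\,\big(|a_0(x)-1|+|a_1(x)-1|\big).
\]
Under $\cP_S$ we have $\E(a_0-1)^2=2/R_k\le2/s$ and $\E(a_1-1)^2=2\tr(\Sigma^4)/\tr(\Sigma^2)^2\le2/s$. So $\E_{\cP_S}\bar\cG\le C(\cR_S+pn/s)$. The claim is trivial unless $\kappa(\cR_S+pn/s)\le1$, and in that case the term $Cpn/s$ is absorbed.

(b) We have $W(x-x^\circ)=Ah+W^\perp(0,x_{-k})$. Apply Lemma~\ref{lem:align} to the first term, conditionally on $(X_k,Y,\omega)$, and apply \eqref{eq:perp} to the second. This gives
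\[
\E\min\{1,|\hat y(x)-\hat y(x^\circ)|^2\}\le\delta+6\nu_1a_1(x)+2\nu_0a_0(x)=:\xi(x).
\]
Therefore $\cR(x)\le2\cR(x^\circ)+2\xi(x)$ and $\cR(x^\circ)\le2\cR(x)+2\xi(x)$. Average the first inequality over $\cP_T$ and the second over $\cP_S$, and use $\E_{\cP_T}\cR(x^\circ)\le\kappa\,\E_{\cP_S}\cR(x^\circ)$. \qed

\section{Structured shift in minor directions}

In this appendix $u'=\Sigma^{1/2}x'_{-k}$, $h'=Zu'$ and $\bar m=m_1+m_1'$. Constants may depend on $J$.

\subsection{Reduction to total variation}

The law of an invariant prediction depends only on $Y$ and the Gram matrix of the training and test inputs together. It is thus determined by
\begin{equation}\label{eq:inv}
X_kX_k^\top+G,\qquad X_kx_k+h,\qquad\|x_k\|^2+m_0,\qquad Y .
\end{equation}
Let $x_k=x_k'$ and $m_0=m_0'$. Since $(X_k,Y)$ is independent of $Z$, we get $|\cR(x)-\cR(x')|\le\TV\big((G,h),(G,h')\big)$. Conversely, suppose that $x_k$ is a function of $y$ under the source. A learner built for the pair $x,x'$ can then compute $(G,h)$ from \eqref{eq:inv} and output the result $\hat y\in\{0,1\}$ of any test. With $\ell=\hat y$ this gives
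\begin{equation}\label{eq:tv}
\Gap(x,x')=\TV\big((G,h),(G,h')\big).
\end{equation}

\subsection{Upper bound in Theorem~\ref{thm:gap}}

For a test function $\psi(G,h)$, define
\[
\Phi_j=\cD^j\nabla_h\psi,\qquad\Lambda_j(v)=\E[\Phi_j^\top Zv],\qquad\|\psi\|_u=\|\psi(G,Zu)\|_{L^2}.
\]
Thus $\Lambda_0(v)$ is the derivative of $u\mapsto\E\psi(G,Zu)$ in the direction $v$.

\begin{lemma}\label{lem:lambda}
Let $s\ge20(J+3)n$ and $u\ne0$. For $0\le j\le J$ and every $v$,
\[
|\Lambda_j(v)|\le C\sqrt n\,\rho^j\,\frac{\|v\|}{\|u\|}\,\|\psi\|_u .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:weights} with $L=J+3$ blocks and $U=u$. By linearity we may assume that $v$ is supported on one block. Some block carries at least a fraction $1/L$ of $\|u\|^2$. So there is a vector $e$, supported on one block, with $u^\top e=1$ and $\|e\|\le\sqrt L/\|u\|$. Choose $j+1$ blocks different from those of $v$ and $e$, and call their weights $S_1,\dots,S_j,S_*$. These matrices are independent of each other and of $(Zv,Ze,Z\Sigma e)$.

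Apply \eqref{eq:weight} once in each of the first $j$ chosen blocks. At each step, $Zv$ and the weights already introduced do not depend on the current block. With $B=S_j\cdots S_1$, and $B=I_n$ if $j=0$, we obtain
\[
\Lambda_j(v)=\E[(\nabla_h\psi)^\top BZv],\qquad\|B\|_{L^2}\le C\rho^j .
\]
By \eqref{eq:chain}, $\nabla_h\psi=(\nabla_Z\psi)e-(\cD\psi)Z\Sigma e$. Integrate the first term by parts in the block of $e$, on which $B$ does not depend. Apply \eqref{eq:weight} with $S_*$ to the second term. This gives
\[
\Lambda_j(v)=\E\Big[\psi\cdot\Big\{(Ze)^\top BZv-(e^\top v)\tr B-(Z\Sigma e)^\top S_*BZv\Big\}\Big].
\]
For fixed $a,b,M$, the variable $(Za)^\top MZb$ has mean $(a^\top b)\tr M$ and variance at most $2n\|M\|^2\|a\|^2\|b\|^2$. Conditioning on $B$ and $S_*$, we see that the expression in braces has $L^2$ norm at most
\[
\|e\|\|v\|\Big(\sqrt{2n}\,\|B\|_{L^2}+\sqrt{2n}\,\lambda\|S_*B\|_{L^2}+\lambda\|\tr(S_*B)\|_{L^2}\Big).
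\]
By Lemma~\ref{lem:weights}, independence and $\rho\lambda\le1$, this is at most $C\sqrt n\rho^j\|v\|/\|u\|$. The claim follows from Cauchy--Schwarz.
\end{proof}

Identity \eqref{eq:rec} reads
\[
\Lambda_j(v)=(u^\top v)\,\E[\dv_h\Phi_j]+\Lambda_{j+1}(\Sigma v).
\]
Taking $v=u$ and using Lemma~\ref{lem:lambda} shows that $|\E\dv_h\Phi_j|\le C\sqrt n\rho^j\|\psi\|_u/\|u\|^2$ for $j<J$. Iterating the identity $J$ times from $\Lambda_0(v)$ then gives
\begin{equation}\label{eq:deriv}
|\Lambda_0(v)|\le C\sqrt n\,\|\psi\|_u\Big(\sum_{j=0}^{J-1}\rho^j\frac{|u^\top\Sigma^jv|}{\|u\|^2}+\Big(\frac ns\Big)^{J/2}\frac{\|v\|}{\|u\|}\Big).
\end{equation}

If $\min\{m_1,m_1'\}<\bar m/3$, then $\Delta_J\ge\sqrt n/3$ and the upper bound is trivial. Assume otherwise. Changing the signs of coordinates of $u$ does not change the law of $(G,Zu)$, so we may take $u$ and $u'$ entrywise nonnegative. For $t\in[0,1]$ define
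\[
(u_t)_i=\big((1-t)u_i^2+tu_i'^2\big)^{1/2}.
\]
Along this path every moment $u_t^\top\Sigma^ju_t$ is affine in $t$. In particular,
\[
2u_t^\top\Sigma^j\dot u_t=m'_{j+1}-m_{j+1},\qquad\|u_t\|^2\ge\frac{\bar m}3,\qquad\|\dot u_t\|\le\frac{\|u\|}{2\sqrt{1-t}}+\frac{\|u'\|}{2\sqrt t}.
\]
Integrating \eqref{eq:deriv} with $(u,v)=(u_t,\dot u_t)$ yields, for every test function,
\begin{equation}\label{eq:path}
|\E\psi(G,h)-\E\psi(G,h')|\le C(\Delta_J+\tau_J)\sup_{0\le t\le1}\|\psi\|_{u_t}.
\end{equation}
Take the supremum over smooth compactly supported $\psi$ with $|\psi|\le1$. By \eqref{eq:tv}, this proves the upper bound. \qed

\subsection{Lower bounds in Theorem~\ref{thm:gap}}

Define
\[
\bar G=\frac{G-\tr(\Sigma)I_n}{\sqrt{n\tr(\Sigma^2)}},\qquad\Upsilon_j(G,h)=h^\top\bar G^jh .
\]

\begin{lemma}\label{lem:stat}
Let $s\ge Cn$. For $0\le j<J$, we have $\Var\Upsilon_j(G,h)\le Cnm_1^2$, and $\E\Upsilon_j(G,h)$ is a linear function of $(m_1,\dots,m_J)$. Moreover,
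\[
c\sqrt n\,\bar m\,\Delta_J\le\max_{0\le j<J}|\E\Upsilon_j(G,h)-\E\Upsilon_j(G,h')|\le C\sqrt n\,\bar m\,\Delta_J .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conc}(i) with $M=\Sigma$ and $M=\Sigma^2$, every fixed moment of $\|\bar G\|$ and of $\|Z\Sigma\|/\|\Sigma\|_\F$ is bounded. Differentiation gives
\[
\|\nabla_Z\Upsilon_j\|_\F\le2\|u\|\|h\|\|\bar G\|^j+2j\|h\|^2\|\bar G\|^{j-1}\frac{\|Z\Sigma\|}{\sqrt n\|\Sigma\|_\F}.
\]
The Poincar\'e inequality now gives the variance bound.

Iterate \eqref{eq:rec} from $\Phi=\bar G^jh$ and $v=u$. Since $\cD^{j+1}\bar G^j=0$, we get
\[
\E\Upsilon_j=n\sum_{l=0}^jc_{jl}\,\rho^lm_{l+1},\qquad c_{jl}=\frac{\E\tr(\cD^l\bar G^j)}{n\rho^l}.
\]
Lemma~\ref{lem:weights} gives $\E\tr(\cD^l\bar G^j)=\E\tr(S_1\cdots S_l\bar G^j)$, so $|c_{jl}|\le C$. For the diagonal coefficient, $\tr(\cD^j\bar G^j)$ equals $(n\tr(\Sigma^2))^{-j/2}$ times the constant
\[
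\sum_{a_0,\dots,a_j}\ \sum_{b_1,\dots,b_{j-1}}\cD_{a_0a_1}\cdots\cD_{a_{j-1}a_j}\big(G_{a_jb_{j-1}}G_{b_{j-1}b_{j-2}}\cdots G_{b_1a_0}\big).
\]
Every term is nonnegative, and each of the $n^{j+1}$ terms with $b_i=a_i$ for all $i$ is at least one. Hence $c_{jj}\ge1$ for $j\ge1$, and clearly $c_{00}=1$. The triangular matrix $(c_{jl})$ and its inverse therefore have entries bounded in terms of $J$. The last claim follows, because $n\sum_{l<J}\rho^l|m_{l+1}-m'_{l+1}|=\sqrt n\,\bar m\,\Delta_J$.
\end{proof}

Fix an index $j$ that attains the maximum in Lemma~\ref{lem:stat}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gap}(a)]
We first dispose of three cases. If $\Delta_J\le\tau_J$, the bound is trivial for $c\le1$. If $\min\{m_1,m_1'\}<\bar m/3$, the first coordinates of $h$ and $h'$ are already at total variation at least $c$. If $\Delta_J$ exceeds a large constant $C_1$, threshold $\Upsilon_j$ midway between its two means; Chebyshev's inequality gives $\Gap\ge1-C/\Delta_J^2\ge1/2$.

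In the remaining case $\tau_J<\Delta_J\le C_1$, and \eqref{eq:path} holds. Let
\[
\Upsilon=\frac{\Upsilon_j-\E\Upsilon_j(G,Zu)}{\sqrt n\,\bar m}.
\]
By Lemma~\ref{lem:stat}, its mean and variance are bounded along the path $u_t$, and its means at the two ends differ by at least $c\Delta_J$. It is a polynomial of degree at most $2J$ in $Z$. By Gaussian hypercontractivity, its fourth moment is also bounded along the path.

Let $\phi_K$ be smooth and compactly supported, with $\phi_K(t)=t$ for $|t|\le K$ and $|\phi_K(t)|\le\min\{|t|,2K\}$. Then $|t-\phi_K(t)|\le2t^2/K$. By \eqref{eq:path}, the means of $\Upsilon-\phi_K(\Upsilon)$ at the two ends differ by at most $C\Delta_J/K$. For a large enough constant $K$, the means of $\phi_K(\Upsilon)$ therefore differ by at least $c\Delta_J/2$. They also differ by at most $4K\,\Gap(x,x')$, by \eqref{eq:tv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(b)]
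The learner cannot compute $\Upsilon_j$, so we approximate it by an invariant statistic. Choose $C_0$ such that the event $\mathcal E=\{\|\bar G\|\le C_0\}$ has probability at least $1-2e^{-n}$. Let $\phi$ be smooth, supported in $[-C_0-1,C_0+1]$, and equal to $t^j$ on $[-C_0,C_0]$. Put
\[
\bar K=\frac{XX^\top-\tr(\Sigma)I_n}{\sqrt{n\tr(\Sigma^2)}},\qquad\hat\Upsilon=(Xx)^\top\phi(\bar K)(Xx).
\]
Condition on a value of $X_k$ for which $\alpha$ exists, and let $w=X_kx_k$. On $\mathcal E$,
\begin{equation}\label{eq:hat}
\hat\Upsilon-\Upsilon_j=h^\top\big(\phi(\bar K)-\phi(\bar G)\big)h+2h^\top\phi(\bar K)w+w^\top\phi(\bar K)w .
\end{equation}

The matrix $\bar K-\bar G$ is positive semidefinite of rank at most $k$. So on $\mathcal E$, the resolvents $R=(\bar K+(C_0+2)I_n)^{-1}$ and $R'=(\bar G+(C_0+2)I_n)^{-1}$ satisfy $\|R-R'\|_*\le k$. Write $\phi(t)=\chi(1/(t+C_0+2))$ with $\chi$ smooth and compactly supported. Fourier inversion and the bound $\|e^{i\xi R}-e^{i\xi R'}\|_*\le|\xi|\|R-R'\|_*$ give $\|\phi(\bar K)-\phi(\bar G)\|_*\le Ck$.

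Next, $w=X_kX_k^\top\alpha=\sqrt{n\tr(\Sigma^2)}(\bar K-\bar G)\alpha$. Let $P$ be the spectral projection of $\bar K$ onto $[-C_0-1,C_0+1]$. On $\mathcal E$ we have $\|P(\bar K-\bar G)\|\le2C_0+1$, and so $\|Pw\|^2\le Cn\tr(\Sigma^2)\|\alpha\|^2\le C\sqrt n\,\bar m$.

The last bound controls the third term of \eqref{eq:hat}. For the first two terms, apply Lemma~\ref{lem:align} to $\mathbf 1_{\mathcal E}|\phi(\bar K)-\phi(\bar G)|^{1/2}$ and to $\mathbf 1_{\mathcal E}(\phi(\bar K)w)^\top$, which are functions of $G$. Since $k\le\sqrt n$, we obtain
\[
\E\big[\,|\hat\Upsilon-\Upsilon_j|\,\mathbf 1_{\mathcal E}\mid X_k\big]\le C\sqrt n\,\bar m .
\]
The same bound holds at $x'$. Let the learner threshold $\hat\Upsilon$ midway between the two means of $\Upsilon_j$, and let $\ell=\hat y\in\{0,1\}$. By Lemma~\ref{lem:stat} and Markov's inequality, each error probability is at most $C/\Delta_J+2e^{-n}+\delta$. Since $\Delta_J\le J\sqrt n$, the term $2e^{-n}$ is absorbed.
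\end{proof}

\subsection{Remaining proofs}

\begin{proof}[Proof of Corollary~\ref{cor:phases}]
(a) Couple the two targets so that $(x_k,m_0,\dots,m_J)$ agree almost surely. If $m_1>0$, then $\Delta_J=0$ and Theorem~\ref{thm:gap}(a) applies. If $m_1=0$, then $h=h'=0$ and the risks agree.

(b) Let $\mu_0,\dots,\mu_{J+1}$ be the separated eigenvalues, and let $w_i=\prod_{l\ne i}(\mu_i-\mu_l)^{-1}$. These are the weights of a divided difference, so $\sum_iw_i\mu_i^j$ equals $0$ for $0\le j\le J$ and $1$ for $j=J+1$. Let $x$ and $x'$ have coordinates $\sqrt{\max\{w_i,0\}}$ and $\sqrt{\max\{-w_i,0\}}$ on the corresponding eigenvectors, and zero elsewhere. Then $m_j=m_j'$ for $j\le J$, and $m_{J+1}-m'_{J+1}=1$. Also $\bar m\le(J+2)\lambda(\gamma\lambda)^{-(J+1)}$. Hence
\[
\Delta_{J+1}=\frac{\sqrt n\rho^J}{\bar m}\ge\frac{\gamma^{J+1}\tau_J}{J+2}.
\]
Apply Theorem~\ref{thm:gap}(b) with $J+1$ in place of $J$ and with $\alpha=0$. The two points may be multiplied by any common factor, for instance so that $m_1=\tr[\cV]$.
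\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
The learner computes $X_k$ from $Y$, and then $G=XX^\top-X_kX_k^\top$. Let $q=\lfloor p/2\rfloor$. Take $W=AX$, where the rows of $A$ are $e_a^\top$ and $\sum_{b>q}G_{ab}e_b^\top$ for $a\le q$, with one zero row added if $p$ is odd. Let $\vartheta=AX_kx_k$, where $x_k$ is the common major part of the two test points. This network is equivariant, and $Wx-\vartheta=Ah$. From this vector it computes
\[
\Theta=\sum_{a\le q<b}h_aG_{ab}h_b=\Big\langle\sum_{a\le q}h_a\xi_a,\ \sum_{b>q}h_b\xi_b\Big\rangle,
\]
where the $\xi_a$ are the rows of $X_{-k}$. The vectors $h_a\xi_a$ are i.i.d., with mean $\mu=\Sigma x_{-k}$ and covariance $Q=m_1\Sigma+\mu\mu^\top\preceq2m_1\Sigma$. So $\E\Theta=q(n-q)m_2$. Since $m_3\le\lambda^2m_1$ and $n\le s$,
\[
\Var\Theta=q(n-q)\big(\tr(Q^2)+n\mu^\top Q\mu\big)\le q(n-q)\big(4m_1^2\tr(\Sigma^2)+2nm_1m_3\big)\le6q(n-q)s\lambda^2m_1^2 .
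\]
The same formulas hold at $x'$. Threshold $\Theta$ midway between its two means. By Chebyshev's inequality, each error probability is at most $24s/(\gamma^2q(n-q))$. Finally, $q(n-q)\ge pn/6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signal}]
We may assume $s\ge Cn$. Let $\tilde B=\Sigma^{1/2}B$. Write $u=u_B+\sigma u_0$, where $u_B$ lies in the range of $\tilde B$, $u_0$ is a unit vector orthogonal to that range, and $\sigma\ge0$. The pair $(u_B,\sigma)$ is determined by $\tilde B^\top u=B^\top\Sigma x_{-k}$ and $m_1$, so it is the same for $x$ and $x'$. Given $Z\tilde B$, the pair $(X_k,Y)$ is independent of $Z$. By \eqref{eq:inv}, each prediction is therefore obtained from its own triple $(G,Z\tilde B,Zu_0)$ by the same Markov kernel.

Apply Lemma~\ref{lem:weights} with two blocks and $U=(\tilde B,u_0)$. Since $\tilde B^\top u_0=0$, differentiating $Z$ in the direction $u_0$ does not move $Z\tilde B$. So \eqref{eq:score} holds for test functions of $(G,Z\tilde B,Zu_0)$, with $u_0$ in place of $u$. By independence of the blocks, $\E\|\eta\|^2\le C\rho^2\lambda^2n=Cn^2/s$. Apply the logarithmic Sobolev inequality conditionally on $(G,Z\tilde B)$, and then Pinsker's inequality. This shows that $(G,Z\tilde B,Zu_0)$ is within total variation $Cn/\sqrt s$ of $(G,Z\tilde B,g)$, with $g$ an independent standard Gaussian vector. The latter law is the same for both test points.
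\end{proof}

\end{document}
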